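# The cost of caution: learning lifted action models from randomly masked traces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Planning, Learning, Action model, Partial observability, Computational complexity

## Abstract

The cautious model of a set of partial traces contains every precondition that the traces allow and every effect that they force. Methods for learning it are evaluated by keeping each literal and each action of complete traces with a probability ω, the observability degree. We ask whether a sufficiently high degree makes the problem tractable. We show that, for fixed predicates and operators and every 0 < ω < 1, the cautious model of traces of size $n$ can be computed in time $n^{O(\log n)}$ with high probability. Under the randomized Exponential Time Hypothesis this is optimal at every such degree, even for deciding one precondition or one effect. Moreover, a polynomial-time learner exists if and only if nondeterministic computations using polynomial time and $O(\log^2 n)$ space can be simulated in BPP. In contrast, some consistent model can be found in time $n^{O(\sqrt{\log n})}$.

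## 1. Introduction

A planner needs an action model, and recorded executions are a natural source from which to learn one. When the records are incomplete, many models may explain them. Lamanna, Serafini, Saetti, Gerevini and Traverso [12] select the *minimal* models and summarize them in the *cautious* model. The running time bound of their algorithm, OffLAM$_{\rm PT}$, is exponential in the number of transitions. When actions are missing, its implementation restricts case analysis and is no longer complete.

In their experiments, information is removed at random. The learned models are good when only literals or only actions are removed. When both are removed, they are good once the observability degree reaches about one half. This suggests a question: *is there a degree ω < 1 above which the exact cautious model can be computed efficiently?*

We study this question for arbitrary complete traces, so that only the removal is random. As is natural for lifted models, predicates and operators are fixed, while the objects and traces grow. Our contributions are the following.

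- We compute all minimal models and the cautious model in time $n^{O(\log n)}$, with high probability, at every degree.
- We prove a matching lower bound at every degree below 1, under the randomized Exponential Time Hypothesis (rETH). Hence there is no threshold. For ω ≤ 1/2 the optimal exponent is $\Theta((\log n)/\omega)$. We also give a complexity-class inclusion equivalent to polynomial-time learnability.
- We prove an $n^{\Omega(\log n)}$ lower bound for a single effect, although preconditions play no role in determining the cautious effects.
- We find a consistent model in time $n^{O(\sqrt{\log n})}$. Under rETH, asking for a minimal model therefore has a superpolynomial cost.

The lower bounds rest on one observation. Among many objects, some stay unobserved for about $\log n$ consecutive steps. An alternative explanation of the trace can use the missing actions to mark about $\log n$ such objects at a time, and each choice of an object stores about $\log n$ bits. Refuting that explanation amounts to refuting a nondeterministic computation with $\log^2 n$ bits of memory.

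Section 2 discusses related work and Section 3 gives the definitions. Section 4 presents the algorithms. Section 5 builds the traces used for the lower bounds, which are proved in Sections 6 and 7. Section 8 concludes.

## 2. Related work

The closest work is [12], from which we take the minimal and cautious models and the masking procedure. FAMA [1] accepts similar input and finds a model by compilation to planning. As far as we know, the complexity of exact learning under random removal of both literals and actions has not been determined before.

SLAF [3] and EPI-SAM [13] handle partial states with observed actions. Some bounds for SLAF already depend on how often each fluent is observed. We use a similar parameter to control missing actions. Gösgens et al. [9] learn from traces that omit designated predicates and action arguments. Bachor and Behnke [4] study the complexity of learning from fully observed, non-redundant traces.

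Golowich et al. [8] give a quasi-polynomial algorithm based on short windows, with a matching lower bound, for planning in observable POMDPs. Their state space is explicit, and the hard task is choosing a policy. Here the state space is exponential, and the hard task is deciding whether one given observation sequence can be explained.

Our reductions use three established ideas. The first is the connection between bounded width and time- and space-bounded nondeterminism [2,15]. The second is checking a memory by matching time-stamped writes with reads [5]. The third is creating an approximation gap by hashing, as done by Marx [14] and by Karthik et al. [11]. We prove the versions that we need.

## 3. Preliminaries

Definitions 1 and 2 follow [12]. A *signature* consists of finite sets $\mathcal P$ of predicates and $\mathcal O$ of operators, all of arity at most $r$. It is fixed and known to the learner.

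**Definition 1** *(Action model and trace).* An *action model* assigns to each operator a set $\mathsf{pre}$ of atoms and a consistent set $\mathsf{eff}$ of literals over its parameters, with $\mathsf{pre}\cap\mathsf{eff}=\emptyset$. A *ground action* binds the parameters to distinct constants. A *trace* over a set $C$ of constants is a sequence $s_0,a_1,s_1,\dots,a_h,s_h$ of complete states and ground actions. It is a trace *of a model* if, for each $t$, $\mathsf{pre}(a_t)\subseteq s_{t-1}$ and $s_t$ results from applying $\mathsf{eff}(a_t)$ to $s_{t-1}$.

A *partial trace* replaces states by subsets $\hat s_t$, and actions or parts of them by the wildcard $\star$. It is given together with $C$. A model is *consistent* with it if some completion is a trace of the model.

**Definition 2** *(Minimal and cautious models).* We write $\mathcal M\preceq\mathcal M'$ if, for every operator, $\mathsf{pre}_{\mathcal M}\supseteq\mathsf{pre}_{\mathcal M'}$ and $\mathsf{eff}_{\mathcal M}\subseteq\mathsf{eff}_{\mathcal M'}$. The *minimal models* of a set of partial traces are the $\preceq$-minimal models consistent with all of them. The *cautious model* takes the union of their preconditions and the intersection of their effects.

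Every consistent model lies above a minimal one. The union and intersection can therefore be taken over all consistent models.

**Definition 3** *(Masking).* The *ω-masking* of a set of traces keeps each literal of each state, and each action, independently with probability ω. The other actions become $\star$ and are called *hidden*.

Throughout, $\omega\in(0,1)$ is a rational constant, and
$$q=1-\omega,\qquad \lambda=\ln(1/q).$$
The *size* $n$ of a set of traces is its total number of states and constants. Its encoding has length between $n$ and $n^{O(1)}$.

**Definition 4** *(Learner).* A randomized algorithm solves a task for a ground truth model *in time $\tau(n)$ with error $\varepsilon$* if the following holds. For every set of traces of that model, of sufficiently large size $n$, the algorithm, given its ω-masking, returns a correct answer for the masked traces within $\tau(n)$ steps with probability at least $1-\varepsilon$. The probability is over the mask and the algorithm's coins.

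The hypothesis rETH [7,10] states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ variables in time $O(2^{\delta m})$. The class $\mathsf{NSC}^2$ consists of the languages accepted by nondeterministic machines using simultaneously polynomial time and $O(\log^2 n)$ space.

## 4. Learning action models from masked traces

A signature with $d$ pairs of an operator and an atom over its parameters has $\mu=5^d$ models. Since this is a constant, the main task is testing one model for consistency.

### 4.1. Computing the minimal and cautious models

**Definition 5** *(Blind span).* The *blind span* of a set of partial traces is the least $g\ge1$ such that, in each trace, every ground atom is observed at least once in any $g$ consecutive states.

Fix a model, a partial trace, and ground actions $a_1,\dots,a_h$ matching its partial actions. A literal is *required at time $t$* if it belongs to $\hat s_t\cup\mathsf{eff}(a_t)\cup\mathsf{pre}(a_{t+1})$, where nonexistent actions contribute nothing. A *conflict* consists of complementary literals required at times $t\le t'$, such that none of $a_{t+1},\dots,a_{t'}$ has an effect on their atom. It is *short* if $t'-t\le g$.

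**Lemma 1** *(Locality).* *The actions $a_1,\dots,a_h$ extend to a completion that is a trace of the model if and only if there is no short conflict.*

**Proof.** A conflict clearly excludes such a completion. Conversely, fix an atom. Divide $0,\dots,h$ into intervals, starting a new one at each $t$ for which $a_t$ has an effect on the atom. Within an interval, consecutive times with a requirement on the atom are at most $g$ apart, by Definition 5. Without short conflicts, all requirements in the interval therefore agree. Give the atom that value throughout the interval, or any value if there is no requirement. Doing this for every atom gives the completion. □

A short conflict involves only $a_t,\dots,a_{t'+1}$, which are at most $g+2$ consecutive actions. This gives Algorithm 1.

**Algorithm 1** WindowLearner.

```
Require: a set of partial traces
1: g ← its blind span
2: for each model M and each trace, with h actions, do
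3:    W ← {empty sequence}
4:    for t = 1, ..., h do
5:       W' ← {wa : w ∈ W, a matches the t-th partial action,
                    no short conflict has all its actions in wa}
6:       W ← the sequences of W', cut to their last g+1 actions
7:    if W = ∅ then discard M
8: return the minimal remaining models and the cautious model
```

**Theorem 1** *(Upper bound).* *Algorithm 1 is always correct and takes time $n^{O(g)}$. On an ω-masking it takes time $n^{O(1+(\log n)/\lambda)}$ with probability at least $1-1/n$. The constants depend only on the signature. If either all states or all actions are fully observed, it takes polynomial time.*

**Proof.** Correctness follows from Lemma 1, and $|W'|\le(|\mathcal O|n^r)^{g+2}$ gives the time bound. There are at most $|\mathcal P|n^{r+1}$ pairs of an atom and a starting state. For each pair, the atom is unobserved in $j$ consecutive states with probability at most $q^j$. Hence $g\le\lceil\ln(|\mathcal P|n^{r+2})/\lambda\rceil$ with probability at least $1-1/n$. Finally, observed states give $g=1$, and observed actions give $|W|\le1$. □

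### 4.2. Computing a consistent model

To find some consistent model, we need not consider every completion. It suffices to search near the observations.

**Theorem 2** *(Consistent models).* *A consistent model, with completions of all traces, can be found in time $n^{O(\sqrt{\log n})}$ with error $1/n$.*

**Proof.** For each time $t$ of a trace, form a *guessed state*. Each atom receives its observed value nearest in time to $t$, with ties broken arbitrarily, or true if it is never observed in that trace.

For $j=1,2,\dots$, test whether some model has, for every trace, a completion whose states each differ from the guessed state in at most $j$ atoms. Stop at the first success. Each test is a path search in a layered graph with $n^{O(j)}$ vertices. It remains to bound $j$.

Modify each true trace by making its never-observed atoms initially true, keeping the same actions. Preconditions are positive, so this is still a trace of the ground truth, and it completes the masked trace.

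Fix $t$. The guess agrees with this completion on atoms that no action affects. For any other atom $\varphi$, let $d_\varphi\ge1$ be least such that $a_{t+d_\varphi}$ or $a_{t-d_\varphi+1}$ exists and has an effect on $\varphi$. The value of $\varphi$ is constant on the states at distance less than $d_\varphi$ from $t$, and there are at least $d_\varphi$ of them. The guess can be wrong only if $\varphi$ is unobserved in all of them. These events are independent across atoms and have probabilities at most $q^{d_\varphi}$.

Let $\eta\ge1$ bound the number of effects of an operator. At most $2\eta$ atoms share a value of $d_\varphi$, so any $j$ atoms have $\sum d_\varphi\ge j^2/(4\eta)$. The probability of at least $j$ wrong guesses is thus at most
$$\sum_{|S|=j}\prod_{\varphi\in S}q^{d_\varphi}\;\le\; q^{j^2/(8\eta)}\prod_\varphi\bigl(1+q^{d_\varphi/2}\bigr)\;\le\;\exp\Bigl(-\frac{\lambda j^2}{8\eta}+\frac{4\eta}{\lambda}\Bigr),$$
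where we used $\sum_{i\ge1}q^{i/2}\le2/\lambda$. This is at most $n^{-2}$ for some $j=O(\sqrt{\log n})$. A union bound over the states completes the proof. □

## 5. Hiding a computation in a masked trace

Let $\mathcal D$ be the model with a unary predicate $\mathsf{mark}$, a 4-ary predicate $\mathsf{link}$, and two operators without preconditions. The nullary operator $\mathsf{wait}$ has no effects, and
$$\mathsf{eff}(\mathsf{step}(u,v,x,y))=\{\neg\mathsf{mark}(u),\ \mathsf{mark}(v),\ \mathsf{mark}(x),\ \neg\mathsf{mark}(y),\ \mathsf{link}(u,v,x,y)\}.$$
The model $\mathcal D^+$ also has an operator $\mathsf{clear}(u)$, with no precondition and the single effect $\neg\mathsf{mark}(u)$.

### 5.1. The traces

Both reductions supply an integer $k\to\infty$, an integer $2\le L\le e^{k/8}$, and a nonempty set $I$ of $2^{O(k)}$ *items*. From now on, asymptotic constants may depend on ω unless stated otherwise. Put
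$$\ell=\lceil 2(k+1)/q\rceil,\qquad Z=2\lceil k^2q^{-\ell}\rceil .$$
The constant set $C$ contains $Z$ *copies* of each item and five special constants $\mathsf{src},\mathsf{snk},\mathsf{aux},\top,\bot$. Put
$$G=\lceil(4\ln|C|+k)/\lambda\rceil,\qquad t^*=(L+1)G,\qquad H=t^*+(L+2)G .$$
Then $\ell\le G=O(k)$ and $H=O(ke^{k/8})$.

Each reduction also supplies a set $\Lambda$ of *allowed* 4-tuples of distinct constants. The *main trace* has $H$ actions. Initially $\mathsf{link}$ holds exactly on $\Lambda$, and exactly $\mathsf{src},\mathsf{snk},\top$ are marked. All actions are $\mathsf{wait}$, except a *pivot* $a_{t^*}$ whose only change is to unmark $\mathsf{src}$. In particular, no copy is ever marked in the true trace.

We add $k$ duplicates of each of two *calibration traces*. Both execute the single action $\mathsf{step}(1,2,3,4)$ over four constants. One starts with all atoms true, and the other with only $\mathsf{mark}(1)$ true. The total size is $n=|C|+H+O(k)$.

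### 5.2. Regular masks

**Definition 6** *(Regular mask).* A mask is *regular* if it hides the pivot and satisfies the following conditions.

- **(R1)** For each calibration trace and each atom, some duplicate shows the action and both values of the atom.
- **(R2)** In the main trace, every atom is observed at least once in any $G$ consecutive states.
- **(R3)** Any $\ell$ consecutive actions of the main trace include at least $k+1$ hidden ones.
- **(R4)** For every item and every interval of at most $\ell$ states of the main trace, at least two copies have their marks unobserved throughout the interval.

**Lemma 2** *(Masks are regular).* *Given that the pivot is hidden, the mask is regular with probability $1-o(1)$.*

**Proof.** The pivot is hidden with constant probability, so unconditional bounds suffice. Condition (R1) fails with probability $O((1-\omega^3)^k)$. Condition (R2) fails with probability at most $2|C|^4(H+1)q^G\le2(H+1)e^{-k}$.

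The expected number of hidden actions among $\ell$ is at least $2(k+1)$. By the Chernoff bound, (R3) fails with probability at most $He^{-k/4}$.

For (R4), split the copies of an item into two halves. A half contains no copy that is unobserved throughout a given interval of $\ell$ states with probability $(1-q^\ell)^{Z/2}\le e^{-k^2}$. So (R4) fails with probability at most $2|I|(H+1)e^{-k^2}$. All four bounds tend to zero. □

**Lemma 3** *(Forced behaviour).* *Under a regular mask, every consistent model gives $\mathsf{step}$ its true effects and no precondition other than possibly $\mathsf{mark}(u)$. Every completion of the main trace by such a model has the following properties.*

1. *Every $\mathsf{step}$ at a time $t\le H-G$ uses an allowed tuple.*
2. *A copy marked in $s_t$, with $t\le H-G$, is unmarked by an action at a time in $(t,t+G)$.*
3. *There is $t_0\in[t^*-G,t^*)$ such that $\mathsf{src}$ is marked in $s_{t_0}$, and it is unmarked by an action at a time in $(t_0,t^*+G)$.*

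**Proof.** By (R1), the first calibration trace determines all negative effects. The second determines the positive effects on atoms other than $\mathsf{mark}(u)$ and excludes these atoms as preconditions. The effect $\neg\mathsf{mark}(u)$ excludes the effect $\mathsf{mark}(u)$.

A $\mathsf{step}$ makes $\mathsf{link}$ true on its tuple. No action can undo this, since the only $\mathsf{link}$ atom that $\mathsf{clear}(u)$ could affect has four equal arguments. By (R2), the atom is observed in one of $s_t,\dots,s_{t+G-1}$, which proves item 1. Items 2 and 3 follow from (R2) and the true values of the marks. □

**Example 1.** Suppose that the pivot is $\mathsf{step}(\mathsf{aux},\mathsf{snk},\top,\mathsf{src})$. Since $\mathsf{aux}$ is unmarked, the complete trace refutes the precondition $\mathsf{mark}(u)$. Now hide the pivot and the next action, and let $\mathsf{mark}(v)$ be unobserved between them. If the tuples are allowed, the actions $\mathsf{step}(\mathsf{src},v,\top,\bot)$ and $\mathsf{step}(v,\mathsf{snk},\top,\bot)$ explain the same observations and respect the precondition. The reductions replace this two-step detour by a long computation.

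A *layered graph* has vertex layers $V_0=\{\mathsf{src}\},V_1,\dots,V_L=\{\mathsf{snk}\}$, with edges from each layer to the next. Parallel edges are permitted. Vertices other than $\mathsf{src}$ and $\mathsf{snk}$ are *inner*, and a *path* always goes from $\mathsf{src}$ to $\mathsf{snk}$. Inner vertices will be items, *represented* by their copies. The vertices $\mathsf{src}$ and $\mathsf{snk}$ represent themselves.

## 6. Hardness of the cautious preconditions

**Definition 7** *(Faithful path).* Let each edge $e$ of a layered graph with $L>k$ carry symbols $\mathrm{wr}(e)$ and $\mathrm{rd}(e)$ from an alphabet $\Gamma$. A path $e_1,\dots,e_L$ is *faithful* if $\mathrm{rd}(e_{j+k})=\mathrm{wr}(e_j)$ for $1\le j\le L-k$.

**Lemma 4** *(Encoding a machine).* *Fix a nondeterministic machine with a read-only input and one binary work tape. Suppose that on input $w$ it uses at most $N\ge|w|$ steps and $kb$ work cells. In time polynomial in $N$, $k$ and $2^b$, one can build a layered graph that has a faithful path if and only if $w$ is accepted. It has $L=k(N+1)+1$, $\Gamma=\{0,1\}^b$ and $O(N^2k^2b)$ vertices.*

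**Proof.** Let halting configurations repeat, and divide the tape into $k$ blocks of $b$ cells. A path consists of $N+1$ sweeps of $k$ edges, followed by one final edge. A vertex stores its layer, the control state, both head positions, and a flag that is reset between sweeps. The first sweep writes the initial tape and leads to the initial control data.

At position $i$ of a later sweep there are edges reading each $\gamma\in\Gamma$. If the flag is off and the work head is in block $i$, there is one such edge for each available machine transition that stays within the tape. It writes the updated block, updates the control data and sets the flag. Otherwise the edge writes $\gamma$ back. Final edges, one for each read symbol, lead from accepting vertices to $\mathsf{snk}$.

Faithfulness says that each sweep reads the tape written by the preceding sweep. Faithful paths therefore describe exactly the accepting computations. □

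Given such a graph, we apply Section 5 with ground truth $\mathcal D$. The items are the inner vertices and the pairs $(j,\gamma)$ with $1\le j\le L-k$ and $\gamma\in\Gamma$. For each edge $e$ from $V_{j-1}$ to $V_j$, we allow all tuples $(u,v,x,y)$ such that:

- $u$ and $v$ represent the tail and head of $e$;
- $x$ is a copy of $(j,\mathrm{wr}(e))$ if $j\le L-k$, and is $\top$ otherwise;
- $y$ is a copy of $(j-k,\mathrm{rd}(e))$ if $j>k$, and is $\bot$ otherwise.

We also allow $(\mathsf{aux},\mathsf{snk},\top,\mathsf{src})$, and the pivot is $\mathsf{step}$ on this tuple. Let $\mathcal D'$ be $\mathcal D$ with the precondition $\mathsf{mark}(u)$ added to $\mathsf{step}$.

**Lemma 5** *(Completeness of the simulation).* *If the mask is regular and there is a faithful path, then $\mathcal D'$ is consistent.*

**Proof.** The calibration traces are traces of $\mathcal D'$. In the main trace, let $t^*=t_1<t_2<\cdots$ be the times of the hidden actions from the pivot onwards. By (R3) and $\ell\le G$, the time $t_L$ exists, and $t_{j+k}-t_j\le\ell$ for $j\le L$.

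Start from the true initial state. Execute a tuple for $e_j$ at time $t_j$, and wait at all other times. For the head of $e_j$, with $j<L$, use a copy whose mark is unobserved during $[t_j,t_{j+1})$. For $(j,\mathrm{wr}(e_j))$, use a copy whose mark is unobserved during $[t_j,t_{j+k})$. These copies exist by (R4).

Unmark the same copies at times $t_{j+1}$ and $t_{j+k}$, respectively. Faithfulness makes the resulting tuples allowed. Every precondition holds, and the states differ from the true ones only in unobserved marks. □

**Lemma 6** *(Soundness of the simulation).* *If the mask is regular and $\mathcal D'$ is consistent, then there is a faithful path.*

**Proof.** Take a completion by $\mathcal D'$ and the time $t_0\ge LG$ of Lemma 3. Its initial state may contain extra, unobserved marks. We first show that those able to enable an action have disappeared by $t_0$.

No allowed tuple marks $\mathsf{src}$ or $\mathsf{aux}$. Thus $\mathsf{src}$ is marked throughout $[0,t_0]$, and by (R2) $\mathsf{aux}$ is unmarked throughout $[G,H-G]$.

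We claim that, for $1\le j<L$, no copy of a vertex of $V_j$ is marked during $[jG,t_0]$. Indeed, no action at a time in $((j-1)G,t_0]$ marks such a copy. For $j=1$ it would unmark $\mathsf{src}$, and for $j>1$ its precondition would fail by induction. Each such copy is observed unmarked at some time in $[(j-1)G,jG)$, and so it remains unmarked until $t_0$.

In $s_{t_0}$, therefore, $\mathsf{src}$ is the only marked constant that occurs first in an allowed tuple. Each later $\mathsf{step}$, up to time $H-G$, consumes the unique mark of this kind and marks a representative of the next vertex. These actions follow consecutive edges $e_1,e_2,\dots$ from $\mathsf{src}$, and none can follow $e_L$. By items 2 and 3 of Lemma 3, all $L$ edges are executed by time $t^*+LG=H-2G$.

For $j\le L-k$, the action for $e_j$ marks a copy of $(j,\mathrm{wr}(e_j))$. By item 2, this copy is unmarked before time $H-G$, hence by an action of the path. Only the action for $e_{j+k}$ can do so, and only if $\mathrm{rd}(e_{j+k})=\mathrm{wr}(e_j)$. □

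**Theorem 3** *(Lower bound for preconditions).* *Under rETH there is an absolute constant $c>0$ with the following property. For every ω and ground truth $\mathcal D$, no learner decides whether $\mathsf{mark}(u)$ is a cautious precondition of $\mathsf{step}$ in time $n^{c(q/\lambda)\ln n}$ with error $q/4$. The same holds for finding one minimal model.*

**Proof.** Under a regular mask, Lemma 3 leaves only the models $\mathcal D'\prec\mathcal D$. By Lemmas 5 and 6, the unique minimal model, which is also the cautious model, is $\mathcal D'$ exactly when a faithful path exists.

Given a learner, build the traces, hide the pivot, mask everything else at random, and run the learner for its time bound. Conditioning on an event of probability $q$ increases its error to at most $1/4$. By Lemmas 2 and 4, we decide whether the machine accepts with error $1/4+o(1)$ and overhead $n^{O(1)}$.

A fixed machine accepts 3-SAT with $m$ variables in time $N=m^{O(1)}$ and space $\alpha m$, for an absolute constant $\alpha$. Choose
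$$k=\bigl\lceil\sqrt{\alpha mq/\lambda}\,\bigr\rceil,\qquad b=\bigl\lceil\sqrt{\alpha m\lambda/q}\,\bigr\rceil .$$
For large $m$, the assumptions of Section 5 hold and
$$\ln n\le b\ln2+\lambda\ell+O(\log m)\le3\sqrt{\alpha m\lambda/q}.$$
The total time is at most $e^{9\alpha cm}\,2^{O(\sqrt m)}$. For $c=\delta/(18\alpha)$ this contradicts rETH. □

For ω ≤ 1/2 we have $\omega\le\lambda\le2\omega$ and $q\ge1/2$. Theorems 1 and 3 then determine the exponent as $\Theta((\log n)/\omega)$, with constants independent of ω.

**Theorem 4** *(Characterization).* *The following are equivalent.*

1. *For some ω and ground truth $\mathcal D$, the cautious model can be computed in polynomial time with error $q/4$.*
2. *For every ω and every signature, one learner computes the cautious model for all ground truths in polynomial time with error $O(1/n)$.*
3. $\mathsf{NSC}^2\subseteq\mathsf{BPP}$.

**Proof.** Clearly (2) implies (1).

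Assume (1), and take a machine with polynomial time bound $N\ge|w|$ and space $O(\log^2N)$. Use the reduction of Theorem 3 with $k=b=\lceil\beta\ln N\rceil$. For a large enough constant $\beta$, $kb$ bounds the space and $L\le e^{k/8}$. Since $|I|=2^{O(k)}$, we have $n=N^{O(1)}$, and (3) follows.

Assume (3). For each fixed model and constant $\beta$, consider the sets of partial traces that have blind span at most $\beta\log n$ and are consistent with the model. This language is in $\mathsf{NSC}^2$: guess the actions in order, store the last $g+2$, and check for short conflicts. By the proof of Theorem 1, the span condition holds with probability $1-1/n$ for a suitable $\beta$. Running an amplified BPP algorithm for each model gives (2). □

The error $q/4$ in these statements is optimal up to a factor depending on the signature.

**Proposition 1.** *The cautious model can be computed in polynomial time with error $3\mu q$.*

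**Proof.** Discard each model contradicted by an observed action together with the observed values of one atom immediately before and after it. Every discarded model is inconsistent with the masked traces. Every model inconsistent with the complete traces has such a witness there, and the witness survives with probability $\omega^3\ge1-3q$. With probability at least $1-3\mu q$, all remaining models are thus consistent with the complete traces, and hence with the masked ones. □

## 7. Hardness of the cautious effects

Removing preconditions preserves consistency. The cautious effects are therefore determined by models without preconditions, for which plan existence is polynomial [6]. Lemma 6 does not extend to these models. We use a different constraint: only a limited number of marks can be kept out of sight, since each must be moved before it is observed.

This limit is only known up to a constant factor, so we need a problem with a gap.

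**Lemma 7** *(Gap in the number of labels).* *Let $F$ be a 3-CNF formula with at most $k^2$ variables and no repeated clause, and let $K=O(k)$. In randomized time $2^{O(k)}$ one can build a layered graph with $L=k^{O(1)}$, with $2^{O(k)}$ vertices, and with edge labels in $\Gamma=\{1,\dots,k\}\times\{0,1\}^k$, such that:*

1. *if $F$ is satisfiable, some path uses at most $k$ distinct labels;*
2. *otherwise, with probability at least $1-2^{-k}$, every path uses more than $K$ distinct labels.*

**Proof.** Pad the variables and divide them into $k$ blocks of size $k$. Identify the label $(i,y)$ with the vector of $\mathbb F_2^{k^2}$ that equals $y$ on block $i$ and is zero elsewhere. Choose $\rho=2kK+k$ independent uniform linear maps $f_1,\dots,f_\rho:\mathbb F_2^{k^2}\to\mathbb F_2^{K+1}$.

A set of at most $K$ labels spans at most $2^K$ vectors. Each $f_i$ is injective on this span with probability at least $1/2$. There are at most $(|\Gamma|+1)^K\le2^{2kK}$ such sets. With probability at least $1-2^{-k}$, every one of these spans therefore has an injective $f_i$.

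A path makes one *pass* for each pair $(i,j)$ of a map and a clause, in lexicographic order. A pass has $k$ edges, labelled $(1,y_1),\dots,(k,y_k)$, and so reads an assignment $y$. It can end only if $y$ satisfies clause $j$ and, for $j>1$, $f_i(y)$ equals the value obtained in pass $(i,1)$. To enforce this, a vertex stores that value, the running sum of the images of the labels, and a bit recording whether the clause is already satisfied. Each layer has at most $2^{2K+3}$ vertices.

Reading the same satisfying assignment in every pass proves item 1. Now suppose that a path uses at most $K$ labels and that $f_i$ is injective on their span. Then all passes $(i,j)$ read the same assignment, which satisfies $F$. This proves item 2. □

We apply Section 5 with ground truth $\mathcal D^+$ and pivot $\mathsf{clear}(\mathsf{src})$. The numbers $Z$ and $|\Gamma|$ depend only on $k$ and ω. We can thus first set
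$$K=\lceil(\ln(|\Gamma|Z)+k)/\lambda\rceil=O(k)$$
and then build the graph of Lemma 7. The items are its inner vertices and the labels, so $K\le G$. There are two kinds of allowed tuples:

- *edge tuples* $(u,v,x,\bot)$, where $u$ and $v$ represent the tail and head of an edge and $x$ is a copy of its label;
- *relocations* $(x,x',\top,\bot)$, where $x$ and $x'$ are distinct copies of one label.

We require one more property of the mask.

- **(R5)** The mark of every copy of a label is observed at least once in any $K$ consecutive states of the main trace.

It fails with probability at most $|\Gamma|Z(H+1)q^K\le(H+1)e^{-k}=o(1)$.

**Lemma 8** *(Completeness for effects).* *If the mask is regular and some path uses at most $k$ labels, then $\neg\mathsf{mark}(u)$ is not a cautious effect of $\mathsf{clear}$.*

**Proof.** We show that $\mathcal D^+$ remains consistent when this effect is removed. Only the main trace needs attention. Let $e_1,\dots,e_L$ be the path, and let $\gamma_1,\gamma_2,\dots$ be its distinct labels.

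Start from the true initial state, and group the hidden actions from the pivot onwards into rounds of $k+1$. The first action of round $j$ executes $e_j$, if $j\le L$. It uses the already marked copy of the label if there is one. In each round, action $i+1$ relocates the mark of $\gamma_i$, if that label has a marked copy. All other actions are $\mathsf{wait}$.

Whenever a new mark is placed on a copy at time $t$, choose a copy whose mark is unobserved during $[t,\min(t+\ell-1,H)]$. By (R4) there are two choices, so a relocation can avoid the current copy.

The mark is removed within the next $k+1$ hidden actions, if they exist. When $t+\ell\le H$, (R3) shows that this happens by time $t+\ell$. Otherwise the mark is unobserved until the trace ends. No observation is contradicted. □

**Lemma 9** *(Soundness for effects).* *Suppose that the mask is regular and satisfies* (R5). *If $\neg\mathsf{mark}(u)$ is not a cautious effect of $\mathsf{clear}$, then some path uses at most $K$ labels.*

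**Proof.** Take a completion by a consistent model without this effect. Only $\mathsf{step}$ removes marks, and up to time $H-G$ it uses allowed tuples.

By item 3 of Lemma 3, an edge leaving $\mathsf{src}$ is executed before time $t^*+G$. By item 2, the mark on its head is removed within $G$ steps, necessarily by an edge leaving that vertex. Repeating this argument gives a path whose edges are all executed by time $t'=H-2G$.

Each label of this path receives a marked copy. An allowed tuple that unmarks a copy of a label marks another copy of it. Thus every label of the path has a marked copy in $s_{t'}$.

By (R5), each of these copies is unmarked by one of the next $K-1$ actions. These actions occur before time $H-G$, and each unmarks at most one copy of a label. The path therefore has fewer than $K$ labels. □

**Theorem 5** *(Lower bound for effects).* *Assume rETH. For every ω and ground truth $\mathcal D^+$, no learner decides whether $\neg\mathsf{mark}(u)$ is a cautious effect of $\mathsf{clear}$ in time $n^{o(\log n)}$ with error $q/4$.*

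**Proof.** Given a formula with $m$ variables, take $k=\lceil\sqrt m\,\rceil$ and build the traces above. Their size is $n=2^{O(\sqrt m)}$. Sample a mask conditioned on hiding the pivot. By Lemmas 2 and 7–9 and the bound for (R5), with probability $1-o(1)$ the literal is a cautious effect exactly when the formula is unsatisfiable. A learner as in the statement would decide 3-SAT with error $1/4+o(1)$ in time $2^{o(m)}$. □

## 8. Conclusions

For a fixed signature, the cautious model can be computed in polynomial time when either states or actions are fully observed. When both are masked at any constant rate, its complexity under rETH is $n^{\Theta(\log n)}$. A higher observability degree changes the constant in the exponent, but no degree below 1 gives polynomial time with high probability. Finding some explanation of the traces is strictly easier, because it does not require ruling out explanations that hide between the observations.

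These results concern worst-case traces and are asymptotic. The hard traces are artificial, and the algorithms carry a factor exponential in the number of lifted atoms, so we make no claim about performance on benchmarks. Three questions remain. The upper and lower exponents differ by a factor of order $1-\omega$ as ω approaches 1. We have no matching lower bound for Theorem 2. Finally, it would be useful to characterize the domains in which no long computation can be hidden.
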